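# A JACOBI CONDITION WITH JUMPS AND SUFFICIENCY FOR STRONG MINIMA

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The classical sufficiency theorem for a strong local minimum, which Clarke and Zeidan [**6**] proved by means of a quadratic verification function, assumes the Weierstrass condition on a whole neighbourhood of the extremal. Here that hypothesis and the Jacobi condition are replaced by one weaker hypothesis: a Jacobi condition for variations that may jump. The Euler and strengthened Legendre conditions are retained, but no growth or global convexity is required of the Lagrangian.

The new condition is the weakest one, expressed in terms of the second variation and the cost of jumps, that guarantees quadratic growth. When that cost is regular and attained, in the sense defined below, the condition is also necessary for quadratic growth. This section reviews the background and states the results.

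1.1 *The problem.* We minimize

$$J(y)=\int_a^b L(t,y(t),\dot y(t))\,dt$$

over piecewise-smooth arcs $y:[a,b]\to\mathbf R^n$ with prescribed endpoints. Let $x$ be a feasible $C^1$ arc. The *tube* $T(x;\varepsilon)$ is the set of $(t,y)$ with $|y-x(t)|<\varepsilon$. The *restricted tube* is the set of $(t,y,v)$ satisfying also $|v-\dot x(t)|<\varepsilon$.

The arc $x$ is a *strong local minimum* if it minimizes $J$ among the feasible arcs in some tube. We say that $x$ has *quadratic growth* if there is $c>0$ such that all feasible arcs in some tube satisfy

$$J(y)-J(x)\ \ge\ c\int_a^b|y-x|\,|\dot y-\dot x|\,dt. \tag{1.1}$$

The integral on the right is at least $\max|y-x|^2$, so $x$ is then a strict strong local minimum.

We write $L_{vv}(t)$ for $L_{vv}(t,x(t),\dot x(t))$, and similarly for other derivatives. *Throughout the article, $L$ is continuous, $L$ is $C^2$ on some restricted tube, and $x$ satisfies*

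(E) $\quad p(t):=L_v(t)$ has derivative $L_x(t)$ on $[a,b]$;

(L)′ $\quad L_{vv}(t)>0$ on $[a,b]$.

1.2 *The classical conditions for a strong local minimum.* Let

$$E(t,y,v,w)=L(t,y,w)-L(t,y,v)-\langle L_v(t,y,v),w-v\rangle,$$

and consider the conditions

(J)′ $\quad$ no point of $(a,b]$ is conjugate to $a$;

(W) $\quad E(t,x(t),\dot x(t),w)\ge0$ for all $t$ and $w$;

(W)′ $\quad E(t,y,v,w)\ge0$ for all $(t,y,v)$ in some restricted tube and all $w$.

Condition (W) is necessary. Theorem 2 of [**6**] states, for $C^2$ Lagrangians, that (J)′ and (W)′ are sufficient, even against absolutely continuous competitors. We shall use one fact from that paper. Put

$$A=-L_{vv}^{-1}L_{vx},\qquad B=L_{vv}^{-1},\qquad C=L_{xx}-L_{xv}L_{vv}^{-1}L_{vx}.$$

If (J)′ holds, then by [**6**, Corollary to Proposition 5] there is a symmetric $C^1$ solution $Q$ on $[a,b]$ of

$$\dot Q+QA+A^*Q+QBQ-C<0. \tag{1.2}$$

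The gap between (W) and (W)′ is an old one. Bolza [**2**] showed that making (W) strict does not close it. He then found a further necessary condition [**3**], which Hahn [**10**] showed to be still insufficient.

Later sufficiency theorems avoid the difficulty in several ways. Some keep (W)′ or a condition of the same kind [**9**][**11**][**17**]. Others require a regular Hamiltonian [**20**], or work with bounded velocities or a growth assumption [**4**][**16**]. Equality in (W) at finite velocities is studied in [**12**][**13**][**14**], and at the switching times of broken extremals in [**1**]. The sufficient conditions of [**15**] dispense with (W)′, but ask that a quadratic verification function work at every velocity.

None of these works, as far as we know, determines what arbitrarily steep variations do to the Jacobi condition. We shall see that they can move the point at which strong minimality is lost to any position before the first conjugate point. This occurs for polynomial Lagrangians that satisfy (W) strictly.

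1.3 *A Jacobi condition with jumps.* Define

$$G(t,h,u)=L(t,x(t)+h,\dot x(t)+u)-L(t,x(t),\dot x(t))-\langle\dot p(t),h\rangle-\langle p(t),u\rangle,$$

$$q(t,h,u)=\tfrac12\langle L_{xx}(t)h,h\rangle+\langle L_{vx}(t)h,u\rangle+\tfrac12\langle L_{vv}(t)u,u\rangle .$$

Then $J(x+h)-J(x)=\int_a^bG(t,h,\dot h)\,dt$ when $h(a)=h(b)=0$. Also $G=q+o(|h|^2+|u|^2)$ uniformly in $t$. By (L)′ we can fix positive $\lambda,M,\delta$ such that

$$q\ge\lambda|u|^2-M|h|^2\ \text{ everywhere},\qquad G\ge\lambda|u|^2-M|h|^2\ \text{ for }|h|,|u|\le\delta. \tag{1.3}$$

Let $S$ be the unit sphere of $\mathbf R^n$. For $h\ne0$ and $d\in S$, the *cost of jumps* is

$$\rho(t,h,d)=\inf\ \liminf_{i\to\infty}\frac{G(t_i,\varepsilon_ih_i,u_i)}{\varepsilon_i|u_i|}\ \in[-\infty,+\infty]. \tag{1.4}$$

The infimum is taken over all *approaching sequences*, meaning those with

$$t_i\to t,\qquad h_i\to h,\qquad \varepsilon_i\to0+,\qquad u_i/|u_i|\to d,\qquad \liminf|u_i|>0 .$$

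The $u_i$ may be unbounded. If the quotients in (1.4) are bounded above, then $|u_i|>\delta$ for large $i$, by (1.3). A diagonal argument therefore shows that $\rho$ is lower semicontinuous. It is also positively homogeneous of degree one in $h$.

By a *cost* we mean any function $r(t,h,d)$ having these two properties and taking values in $(-\infty,+\infty]$. A cost is *regular* if for each $\eta>0$ there is $\theta>0$ such that

$$|r(t',h',d)-r(t,h,d)|\le\eta\,(1+|r(t,h,d)|) \tag{1.5}$$

whenever $|h|=1$, $r(t,h,d)<\infty$, $|h'-h|\le\theta$, and either $t'=t$ or $t,t'$ lie within $\theta$ of the same endpoint of $[a,b]$. Finite continuous costs are regular, and so is $r\equiv+\infty$. No continuity in $t$ is required away from the endpoints.

A *broken line* $\Gamma$ is a polygonal path with vertices $(t_0,h_0),\dots,(t_m,h_m)$ in $[a,b]\times\mathbf R^n$, where $t_0\le\dots\le t_m$. An edge along which $t$ increases is *slow*. An edge along which $t$ is constant is a *jump*. A jump must avoid $h=0$, and its unit direction is denoted by $d$. The line is *admissible* if it runs from $(a,0)$ to $(b,0)$. We set

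$$I_r(\Gamma)=\int_{\rm slow}q(t,h,\dot h)\,dt+\int_{\rm jumps}r(t,h,d)\,|dh|,\qquad \gamma(\Gamma)=\int_\Gamma|h|\,|dh| ,$$

and introduce the conditions

(J)$_r$ $\quad$ for some $c>0$, $I_r(\Gamma)\ge c\,\gamma(\Gamma)$ for every admissible $\Gamma$;

(J)\* $\quad$ (J)$_r$ holds for some regular cost $r\le\rho$.

When $r\equiv+\infty$, jumps are forbidden and $I_r$ is half the usual second variation.

1.4 *The Hamilton-Jacobi inequality and the results.* A *verification function* is a $C^1$ function $W$ such that

$$W_t(t,y)+\langle W_y(t,y),v\rangle-L(t,y,v)\le W_t(t,x)+\langle W_y(t,x),\dot x\rangle-L(t,x,\dot x) \tag{1.6}$$

for all $(t,y)$ in a tube and all $v$. Put

$$H(t,h,\pi)=\max_u\{\langle\pi,u\rangle-q(t,h,u)\}=\tfrac12\langle B\pi,\pi\rangle+\langle Ah,\pi\rangle-\tfrac12\langle Ch,h\rangle .$$

In place of the quadratic form $\frac12\langle h,Qh\rangle$ used in [**6**], we take a $C^1$ function $\omega(t,h)$ on $[a,b]\times\mathbf R^n$ that is positively homogeneous of degree two in $h$. We call it a *subsolution for $r$* if, for all $t$, all $h\ne0$ and all $d\in S$,

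$$\omega_t+H(t,h,\omega_h)<0,\qquad \langle\omega_h,d\rangle<r(t,h,d). \tag{1.7}$$

The first theorem requires nothing beyond the hypotheses of 1.1.

THEOREM 1. *The following are equivalent.*

(a) *Condition* (J)\* *holds.*

(b) *There is a subsolution $\omega$ for $\rho$.*

(c) *The arc $x$ has quadratic growth for $L$, and also for every other continuous Lagrangian that agrees with $L$ on some restricted tube and has the same cost of jumps.*

*When they hold, $W(t,y)=\langle p(t),y\rangle+\omega(t,y-x(t))$ is a verification function, and* (1.1) *holds for all feasible absolutely continuous arcs in a tube.*

To compare this with the classical theorem, let

$$\mu=\lim_{\varepsilon\to0}\ \inf\left\{\frac{E(t,y,\dot x(t),w)}{|y-x(t)|\,|w-\dot x(t)|}:\ t\in[a,b],\ 0<|y-x(t)|<\varepsilon,\ |w-\dot x(t)|\ge\delta\right\}.$$

COROLLARY. *If* (1.2) *has a symmetric solution with $\|Q(t)-L_{vx}(t)\|<\mu$ on $[a,b]$, then* (J)\* *holds. Condition* (W)′ *implies $\mu=+\infty$ and $\rho\equiv+\infty$. In particular,* (J)′ *and* (W)′ *together imply* (J)\*.

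For a converse that concerns $L$ alone, the lower limit in (1.4) must be realized at every small scale. We say that $\rho$ is *attained* if the following holds whenever $a<t<b$ and $\rho(t,h,d)<\infty$. Any sequences $\varepsilon_i\to0+$, $h_i\to h$, $t_i=t+O(\varepsilon_i)$ can be completed by some $u_i$ to an approaching sequence whose quotients tend to $\rho(t,h,d)$.

THEOREM 2. *Suppose that $\rho$ is a regular cost and is attained. Then $x$ has quadratic growth if and only if* (J)$_\rho$ *holds. If $x$ is merely a strong local minimum, then $I_\rho(\Gamma)\ge0$ for every admissible $\Gamma$.*

The hypotheses of Theorem 2 hold vacuously under (W)′. Proposition 5 verifies them for two broad classes of Lagrangians, subject to a condition at the endpoints.

When $n=1$, condition (J)\* can be tested by integrating one scalar equation. Let $\Psi(t;s,z)$ be the solution of

$$\dot\psi=F(t,\psi):=C\cos^2\psi-2A\sin\psi\cos\psi-B\sin^2\psi,\qquad\psi(s)=z .$$

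For $\sigma=\pm1$ define the following functions with values in $[-\pi/2,\pi/2]$:

$$\beta_\sigma(t)=\arctan\rho(t,\sigma,\sigma),\qquad\alpha_\sigma(t)=-\arctan\rho(t,\sigma,-\sigma).$$

THEOREM 3. *If $n=1$, then* (J)\* *holds if and only if*

$$\Psi(t;s,\beta_\sigma(s))>\alpha_\sigma(t)\qquad(a\le s\le t\le b,\ \sigma=\pm1). \tag{1.8}$$

For $\rho\equiv+\infty$ this is Prüfer's form of (J)′.

The scheme of proof, from a Jacobi condition to a differential inequality and then to (1.6), is that of [**6**]. Paths with vertical edges are the graph completions of impulsive control [**5**], where Hamilton-Jacobi inequalities with gradient constraints also occur [**7**]. Attainment is the recovery property of epi-convergence [**18**]. Smoothing subsolutions by convexity is familiar from [**8**], and averaging over dilations from [**19**]. What appears to be new is the cost (1.4), which extracts an impulsive accessory problem from an ordinary Lagrangian with arbitrary behaviour at infinity, together with the equivalences above.

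**2. An associated homogeneous inequality.** The following result takes the place of the passage from (J)′ to (1.2).

PROPOSITION 4. *Let $r$ be a regular cost. Then* (J)$_r$ *holds if and only if there is a subsolution for $r$.*

*Proof.* Let $\omega$ be a subsolution for any cost $r$, regular or not. The function $q-\omega_t-\langle\omega_h,u\rangle$ is continuous and homogeneous of degree two in $(h,u)$. It is positive when $h\neq0$ by (1.7), and when $h=0\ne u$ by (L)′. Compactness and the lower semicontinuity of $r$ give $c>0$ such that

$$\omega_t+\langle\omega_h,u\rangle+c(|h|^2+|u|^2)\le q,\qquad\langle\omega_h,d\rangle+c|h|\le r. \tag{2.1}$$

Integrating along an admissible line gives (J)$_r$.

Now assume (J)$_r$ and write $I=I_r$. We consider only broken lines with $I<\infty$. By regularity, the set of $h\neq0$ where $r(t,h,d)$ is finite is both open and closed, and $r(t,\cdot,d)$ is continuous on it. Thus $r(t,\cdot,d)$ is finite and continuous near each jump of such a line. Put

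$$N(\Gamma)=\int_{\rm slow}(|h|^2+|\dot h|^2)\,dt+\int_{\rm jumps}(|h|+|r|)\,|dh| .$$

*Step 1: a stronger coercivity estimate.* Lower semicontinuity gives $r\ge-M_1|h|$ for some $M_1\geq 0$, and hence $r\ge|r|-2M_1|h|$. On an admissible line, $\max|h|^2\le\gamma$. Together with (1.3), these facts give $I\ge\min(\lambda,1)N-M_2\gamma$ for a constant $M_2$. Combining this with (J)$_r$, we find $c_1>0$ such that $I\ge c_1N$ on admissible lines.

*Step 2: free endpoints.* We claim that there are $c_2,K>0$ such that every broken line satisfies

$$I(\Gamma)+K(|h_0|^2+|h_m|^2)\ge c_2N(\Gamma). \tag{2.2}$$

Choose $\eta>0$ with $c_2:=c_1(1-\eta)-\eta>0$, and take $\theta<(b-a)/2$ as in (1.5). For $0<\tau<\theta$, let $\phi$ be the increasing map of $[a,b]$ onto $[a+\tau,b-\tau]$ that is the identity on $[a+\theta,b-\theta]$ and affine on the two remaining intervals. Let $\Gamma'$ be the image of $\Gamma$ under $(t,h)\mapsto(\phi(t),h)$.

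If $\tau$ is small enough, independently of $\Gamma$, then

$$|I(\Gamma')-I(\Gamma)|\le\eta N(\Gamma),\qquad|N(\Gamma')-N(\Gamma)|\le\eta N(\Gamma).$$

On jumps this follows from (1.5). On slow edges it follows from the uniform continuity of the coefficients of $q$.

Join each end of $\Gamma'$ to the axis $h=0$ by a slow edge of duration $\tau$, and continue along the axis to $(a,0)$ and $(b,0)$. The resulting line is admissible. The added edges increase $I$ by at most $K(|h_0|^2+|h_m|^2)$, with $K$ independent of $\Gamma$, and do not decrease $N$. Step 1 now gives (2.2).

*Step 3: a value function.* Put $\tilde I=I-c_2N$ and

$$\omega_0(t,h)=\inf\{K|h_0|^2+\tilde I(\Gamma):\ \Gamma\text{ ends at }(t,h)\},$$

allowing lines that consist of a single vertex. This function is positively homogeneous of degree two in $h$, and $|\omega_0|\le K|h|^2$ by (2.2). The value of $\tilde I$ changes continuously under small translations of a fixed line in the $h$ variable. Hence $\omega_0(t,\cdot)$ is upper semicontinuous, and in particular Borel. For every edge $e$ from $(t,h)$ to $(t',h')$ with $I(e)<\infty$,

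$$\omega_0(t',h')-\omega_0(t,h)\le\tilde I(e). \tag{2.3}$$

*Step 4: smoothing in $h$.* The smoothing must preserve homogeneity. It may translate edges but must not rotate them, since $r$ may be finite in only one direction.

Let $\nu$ be a smooth probability density supported in the unit ball of $\mathbf R^n$. For a new small parameter $\theta\in(0,1/8)$, let $\chi$ be a smooth probability density on $\mathbf R$ with compact support in $(-\infty,\log\theta)$ and with $\int|\chi'|\le\theta$. For $h\ne0$ set

$$\omega_1(t,h)=\iint\chi(s-\log|h|)\,\omega_0(t,h+e^sz)\,\nu(z)\,dz\,ds .$$

This function is positively homogeneous of degree two and smooth in $h\ne0$. Each of its $h$-derivatives is bounded on the shell $\frac12\le|h|\le2$, uniformly in $t$.

Let $e$ be an edge from $(t,h)$ to $(t',h')$ lying in the shell, with $I(e)<\infty$. Then $\omega_1(t',h')-\omega_1(t,h)=D_1+D_2$, where

$$D_1=\iint\chi(s-\log|h|)\,[\omega_0(t',h'+e^sz)-\omega_0(t,h+e^sz)]\,\nu(z)\,dz\,ds,$$

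$$D_2=\iint[\chi(s-\log|h'|)-\chi(s-\log|h|)]\,\omega_0(t',h'+e^sz)\,\nu(z)\,dz\,ds .$$

By (2.3), $D_1$ is at most an average of the numbers $\tilde I(e+\zeta)$ over translations with $|\zeta|\le2\theta$. Such a translation changes $I(e)$ and $N(e)$ by $o(1)N(e)$ as $\theta\to0$, uniformly in $e$. This follows from (1.5) for jumps and from the form of $q$ for slow edges. So $D_1\le I(e)-\frac12c_2N(e)$ when $\theta$ is small.

Since $|h'-h|\le2N(e)$, we also have

$$|D_2|\le9K\theta\,\big|\log|h'|-\log|h|\big|\le18K\theta|h'-h|\le36K\theta N(e).$$

Fixing $\theta$ small enough and putting $c_3=c_2/4$, we obtain

$$\omega_1(t',h')-\omega_1(t,h)\le I(e)-c_3N(e) \tag{2.4}$$

for all such edges. Applied to short jumps, this gives

$$\langle\nabla\omega_1(t,h),d\rangle\le r(t,h,d)-c_3\qquad(h,d\in S), \tag{2.5}$$

where $\nabla$ is the gradient in $h$.

*Step 5: smoothing in $t$.* For $\tau\in[a,b]$ put $g_\tau(h)=H(\tau,h,\nabla\omega_1(\tau,h))$ and

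$$\omega^\tau(t,h)=\omega_1(\tau,h)-(t-\tau)\big(g_\tau(h)+\tfrac12c_3|h|^2\big).$$

At $t=\tau$ this function satisfies both inequalities (1.7), the second by (2.5). By compactness and lower semicontinuity, it satisfies them for all $t\in[a,b]$ in some open interval $U_\tau$ centred at $\tau$.

We claim that there is $\Delta_0>0$ such that

$$\omega^{\tau'}(t,\cdot)\le\omega^\tau(t,\cdot)\qquad\text{whenever }\tau\le t\le\tau'\le\tau+\Delta_0. \tag{2.6}$$

Take $|h|=1$ and $\Delta=\tau'-\tau$. Let $u$ and $u'$ attain the maxima that define $g_\tau(h)$ and $g_{\tau'}(h)$. These vectors are uniformly bounded. Apply (2.4) to the two slow edges

$$(\tau,\,h-(t-\tau)u)\ \to\ (t,h)\ \to\ (\tau',\,h+(\tau'-t)u'),$$

omitting an edge of zero duration. Add the two inequalities and expand $\omega_1(\tau,\cdot)$ and $\omega_1(\tau',\cdot)$ about $h$. The result is

$$\omega_1(\tau',h)+(\tau'-t)g_{\tau'}(h)-\omega_1(\tau,h)+(t-\tau)g_\tau(h)\le-c_3\Delta+o(\Delta),$$

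with a uniform remainder. Thus $\omega^{\tau'}(t,h)-\omega^\tau(t,h)\le-\frac12c_3\Delta+o(\Delta)$, which proves (2.6).

Shrink each $U_\tau$ to have radius at most $\Delta_0/2$. Choose a minimal finite subcover of $[a,b]$, with centres $\tau_1<\dots<\tau_l$. No member contains another, so the first contains $a$, the last contains $b$, and consecutive members overlap within $(\tau_j,\tau_{j+1})$. In particular $\tau_{j+1}-\tau_j\le\Delta_0$.

Let $\phi_j$ be a smooth nondecreasing function that passes from $0$ to $1$ within a compact subinterval of that overlap. Define $\omega=\omega^{\tau_1}$ on $[a,\tau_1]$, $\omega=\omega^{\tau_l}$ on $[\tau_l,b]$, and

$$\omega=(1-\phi_j)\,\omega^{\tau_j}+\phi_j\,\omega^{\tau_{j+1}}\quad\text{on }[\tau_j,\tau_{j+1}].$$

The inequalities (1.7) are convex in $(\omega_t,\omega_h)$. The extra term $\dot\phi_j(\omega^{\tau_{j+1}}-\omega^{\tau_j})$ in $\omega_t$ is nonpositive by (2.6). Hence $\omega$ satisfies (1.7). It is smooth for $h\ne0$, and by homogeneity it extends to a $C^1$ function vanishing at $h=0$. ∎

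**3. The proof of Theorems 1 and 2.**

3.1 *The equivalence of* (a) *and* (b). Proposition 4 shows that (a) implies (b). If (b) holds, then $\rho>-\infty$, so $\rho$ is a cost and (2.1) holds with $r=\rho$. The function $r=\langle\omega_h,d\rangle+c|h|$ is then a finite continuous cost below $\rho$, and $\omega$ is a subsolution for it. Proposition 4 gives (a).

3.2 *Sufficiency.* Assume (b). Since (b) involves only $q$ and $\rho$, it suffices to prove (c) for $L$ itself. Take $c$ from (2.1) with $r=\rho$. We show that for some $\varepsilon>0$,

$$G(t,h,u)-\omega_t(t,h)-\langle\omega_h(t,h),u\rangle\ge\tfrac c2|h||u|\qquad(|h|<\varepsilon,\ u\in\mathbf R^n). \tag{3.1}$$

Choose $\delta_1>0$ with $|G-q|\le\frac c2(|h|^2+|u|^2)$ for $|h|,|u|\le\delta_1$. On that set, (3.1) follows from (2.1).

Suppose that (3.1) fails at points $(t_i,\varepsilon_ih_i,u_i)$ with $|h_i|=1$, $\varepsilon_i\to0+$ and $|u_i|\ge\delta_1$. We may assume that $(t_i,h_i,u_i/|u_i|)\to(t,h,d)$. Divide by $\varepsilon_i|u_i|$ and use $\omega_t(t_i,\varepsilon_ih_i)=O(\varepsilon_i^2)$. In the limit,

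$$\rho(t,h,d)\le\langle\omega_h(t,h),d\rangle+c/2,$$

contrary to (2.1). So (3.1) holds for small $h\ne0$, and by continuity for $h=0$.

For the function $W$ of Theorem 1, the right side of (1.6) minus the left side equals the left side of (3.1) at $h=y-x(t)$, $u=v-\dot x(t)$. Hence $W$ is a verification function.

Along a feasible absolutely continuous arc in $T(x;\varepsilon)$, inequality (3.1) bounds $G$ below by the derivative of the absolutely continuous function $\omega(t,y(t)-x(t))$. Thus $J(y)$ is well defined in $(-\infty,+\infty]$, and integration gives (1.1).

3.3 *The condition cannot be weakened.* Suppose that (a) fails. We construct a Lagrangian violating (c).

Let $\Sigma=[a,b]\times S\times S$. We first find finite continuous costs $r_j$ and admissible lines $\Gamma_j$, for $j\ge2$, such that

$$\liminf_{j\to\infty,\ z'\to z}r_j(z')\ge\rho(z)\quad(z\in\Sigma),\qquad I_{r_j}(\Gamma_j)<\gamma(\Gamma_j)/j. \tag{3.2}$$

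If $\rho>-\infty$, take continuous functions $r_j$ on $\Sigma$ increasing to $\rho$, and extend them by homogeneity. Each condition (J)$_{r_j}$ fails, which supplies $\Gamma_j$.

If $\rho(z_0)=-\infty$ at some $z_0\in\Sigma$, take $\Gamma_j$ with a single jump, along which $(t,h/|h|,d)$ stays within $1/j$ of $z_0$. Let $r_j$ equal $j$ at distance at least $2/j$ from $z_0$. Within distance $1/j$, make it so negative that $I_{r_j}(\Gamma_j)<0$.

Now fix $j$ and multiply the $h$-coordinate of $\Gamma_j$ by a small $\varepsilon$. Run through each string of consecutive jumps at speed $j$, and make up the delay on the following slow edge. This produces a polygonal arc $h^\varepsilon$ vanishing at $a$ and $b$, with $\int|h^\varepsilon||\dot h^\varepsilon|\,dt=\varepsilon^2\gamma(\Gamma_j)$. Call the parts that come from jumps *fast*. As $\varepsilon\to0$,

$$\varepsilon^{-2}\Big[\int_{\rm slow}G(t,h^\varepsilon,\dot h^\varepsilon)\,dt+\int_{\rm fast}j\,r_j(t,h^\varepsilon,\dot h^\varepsilon/j)\,dt\Big]\longrightarrow I_{r_j}(\Gamma_j).$$

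Fix $\varepsilon$ so small that $|h^\varepsilon|<1/j$ and the bracket is less than $j^{-1}\int|h^\varepsilon||\dot h^\varepsilon|\,dt$. Denote this arc by $y_j-x$.

Choose a continuous function $\psi_j(t,h,u)$ with values in $[0,1]$ that equals $1$ at the points $(t,h^\varepsilon,\dot h^\varepsilon)$ of the fast parts and has compact support in

$$\{0<|h|<1/j,\ \ j-\tfrac12<|u|<j+\tfrac12\}.$$

These supports are disjoint and locally finite. Define

$$\tilde G=G-\sum_j\psi_j\cdot\big(G-|u|\,r_j(t,h,u/|u|)\big)^+,$$

and let $\tilde L(t,y,v)=L(t,y,v)+(\tilde G-G)(t,y-x(t),v-\dot x(t))$. This Lagrangian is continuous and agrees with $L$ for $|v-\dot x(t)|\le1$.

Its cost of jumps is at most $\rho$, because $\tilde G\le G$. For the reverse inequality, note that $\tilde G\ge\min(G,|u|r_j)$ on the support of $\psi_j$. Each support contains only finitely many points $(t_i,\varepsilon_ih_i,u_i)$ of an approaching sequence. The first part of (3.2) therefore shows that the cost of jumps is at least $\rho$.

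Finally, $y_j\to x$ uniformly, and

$$\tilde J(y_j)-\tilde J(x)<j^{-1}\int_a^b|y_j-x|\,|\dot y_j-\dot x|\,dt .$$

Thus (c) fails. This completes the proof of Theorem 1. ∎

*Proof of the Corollary.* Uniformly for $|u|\ge\delta$, as $h\to0$,

$$G(t,h,u)=E(t,x+h,\dot x,\dot x+u)+\langle L_{vx}(t)h,u\rangle+o(|h|)\,|u|. \tag{3.3}$$

Hence $\rho\ge\mu|h|+\langle L_{vx}h,d\rangle$. Under the stated bound on $Q$, the function $\frac12\langle h,Qh\rangle$ is a subsolution for $\rho$.

Assume (W)′; the following argument is classical (cf. [**11**]). Fix a small $s\in(0,\delta)$. By (L)′ there is $m>0$ such that $G(t,h,sd)\ge ms$ and $\langle G_u(t,h,sd),d\rangle\ge m$ for all $t$, all $d\in S$ and all small $h$. For $s'\ge s$, condition (W)′ then gives

$$G(t,h,s'd)\ge G(t,h,sd)+(s'-s)\langle G_u(t,h,sd),d\rangle\ge ms' .$$

So $\rho\equiv+\infty$, and $\mu=+\infty$ by (3.3). The last assertion follows from the solvability of (1.2) under (J)′. ∎

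3.4 *Necessity.* We now prove Theorem 2. If (J)$_\rho$ holds, then (J)\* holds and Theorem 1 applies. For the remaining assertions, suppose that (1.1) holds in a tube with some $c\ge0$. We show that $I_\rho(\Gamma)\ge c\gamma(\Gamma)$ for each admissible $\Gamma$ with $I_\rho(\Gamma)<\infty$.

Jumps avoid $h=0$, so the first and last edges of $\Gamma$ are slow and all jumps occur at interior times. Let $\ell$ be the total length of the jumps, and let $\kappa>0$ be small. For a jump at time $t$ in direction $d$, let $Z$ be the closed $\kappa\ell$-neighbourhood of its segment in $\mathbf R^n$. By regularity, $\rho(t,\cdot,d)$ is finite and continuous on $Z$.

For all small $\varepsilon$, each point $(t',h')$ of $[t,t+\varepsilon\ell/\delta]\times Z$ admits a velocity $u$ with

$$|u|\ge\delta,\qquad\big|u/|u|-d\big|<\kappa,\qquad G(t',\varepsilon h',u)<\varepsilon|u|\,(\rho(t,h',d)+\kappa). \tag{3.4}$$

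Otherwise a convergent sequence of exceptional points would contradict attainment. For fixed $\varepsilon$, the same $u$ serves on a neighbourhood of $(t',h')$. By Lebesgue's covering lemma we can therefore move through this compact set in steps of a fixed positive length, using on each step one constant velocity that satisfies (3.4) throughout the step.

We build an arc $h^\varepsilon$ as follows. It follows the scaled line $\varepsilon\Gamma$ until a string of jumps begins. For each jump of the string, of length $l$ say, it travels a distance $\varepsilon l$ by the steps just described. The whole string takes time at most $\varepsilon\ell/\delta$. During it, $h^\varepsilon/\varepsilon$ stays within $\kappa\ell$ of the corresponding point of $\Gamma$, so it remains in the relevant set $Z$. The arc then goes straight to the final vertex of the next slow edge, and the procedure continues.

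The arc $h^\varepsilon$ is polygonal, vanishes at $a$ and $b$, and is $O(\varepsilon)$. Using (3.4) on the fast parts and Taylor's formula on the slow parts, we get

$$\limsup_{\varepsilon\to0}\varepsilon^{-2}\big(J(x+h^\varepsilon)-J(x)\big)\le I_\rho(\Gamma)+o(1),$$

$$\liminf_{\varepsilon\to0}\varepsilon^{-2}\int_a^b|h^\varepsilon||\dot h^\varepsilon|\,dt\ge\gamma(\Gamma)-o(1),$$

where $o(1)\to0$ as $\kappa\to0$. Substituting in (1.1) gives $I_\rho(\Gamma)\ge c\gamma(\Gamma)$. ∎

**4. Verification of the conditions.** We prove the scalar test, identify Lagrangians to which Theorem 2 applies, and give two examples.

*Proof of Theorem* 3. When $n=1$, every candidate for a subsolution has the form $\omega=\frac12h^2\tan\psi_\sigma(t)$ for $\sigma h\ge0$, where $\psi_\sigma$ is $C^1$ with values in $(-\pi/2,\pi/2)$. Dropping the index $\sigma$, the conditions (1.7) for $\rho$ become

$$\dot\psi<F(t,\psi),\qquad\alpha<\psi<\beta. \tag{4.1}$$

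If (4.1) has a solution, comparison gives, for $s\le t$,

$$\alpha(t)<\psi(t)\le\Psi(t;s,\psi(s))<\Psi(t;s,\beta(s)).$$

Conversely, assume (1.8). The difference of its two sides is lower semicontinuous on a compact triangle, so it has a positive minimum. Hence (1.8) remains true for the flow $\Psi^\eta$ of $F-\eta$, for some $\eta>0$. Put

$$\tilde\alpha(t)=\Psi^\eta(a;t,\alpha(t)),\qquad\tilde\beta(t)=\Psi^\eta(a;t,\beta(t)),\qquad m(t)=\min_{a\le s\le t}\tilde\beta(s).$$

Then $\tilde\alpha$ is upper semicontinuous, $m$ is nonincreasing and lower semicontinuous, and $\tilde\alpha<m\le\tilde\beta$.

Extend $m$ to $\mathbf R$ by its endpoint values. The functions

$$m_j(t)=\inf_s\{m(t+s)+j|s|\}-1/j$$

are continuous and nonincreasing in $t$, and they increase to $m$. By compactness, $m_j>\tilde\alpha$ on $[a,b]$ for large $j$. Mollifying such an $m_j$ gives a smooth nonincreasing function $z$ with $\tilde\alpha<z<\tilde\beta$. Then $\psi(t)=\Psi^\eta(t;a,z(t))$ lies strictly between $\alpha$ and $\beta$ and satisfies $\dot\psi\le F(t,\psi)-\eta$. Theorem 1 finishes the proof. ∎

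PROPOSITION 5. *Suppose that* (W) *holds and that $L$ is $C^2$ for $(t,y)$ in a tube and all $v$. Suppose also that, uniformly on that tube, either*

(i) *$L(t,y,v)/|v|\to\infty$ as $|v|\to\infty$, or*

(ii) *the first and second derivatives of $L$ in $(t,y)$ are $O(1+|v|)$.*

*Then $\rho$ is a cost and is attained. It is regular provided that, for each endpoint, $\rho$ is either identically $+\infty$ at that endpoint or independent of $t$ near it.*

*Proof.* In case (i), only a bounded set of velocities can contribute a finite value to (1.4). So in both cases the bounds in (ii) hold for all the velocities we need. For those with $|u|\ge\delta$ and for bounded $h$,

$$G(t,\varepsilon h,u)=G(t,0,u)+\varepsilon\langle G_h(t,0,u),h\rangle+O(\varepsilon^2|u|),$$

and $G(t,0,u)\ge0$ by (W).

Let $\Lambda(t,d)$ be the set of limits of $G_h(s_j,0,v_j)/|v_j|$ along sequences with

$$s_j\to t,\qquad|v_j|\ge\delta,\qquad v_j/|v_j|\to d,\qquad G(s_j,0,v_j)/|v_j|\to0 .$$

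The graph of $\Lambda$ is compact. We have

$$\rho(t,h,d)=\min\{\langle\xi,h\rangle:\xi\in\Lambda(t,d)\},\qquad\min\emptyset=+\infty. \tag{4.2}$$

Indeed, if the quotients in (1.4) are bounded above, the expansion forces $G(t_i,0,u_i)/|u_i|\to0$, which gives "$\ge$". For "$\le$", choose $\varepsilon_j\to0$ so slowly that $G(s_j,0,v_j)/|v_j|=o(\varepsilon_j)$.

Thus $\rho$ is a cost and is uniformly Lipschitz in $h$ where finite. If it is identically $+\infty$ at an endpoint, it is so at nearby times, by compactness of the graph. The assertion about regularity follows.

For attainment, let $a<t<b$, and let $(s_j,v_j)$ generate a minimizer $\xi$ in (4.2). Put $w_j=\dot x(s_j)+v_j$ and

$$f_j(s,z)=G(s,z,w_j-\dot x(s))/|v_j| .$$

By (E), (L)′ and the implicit function theorem, $x$ and $p$ are $C^2$. The gradients of the $f_j$ are therefore bounded and equicontinuous. A subsequence converges in $C^1$ near $(t,0)$ to a function $f$ with $f(\cdot,0)\ge0$, $f(t,0)=0$ and $f_z(t,0)=\xi$. Since $t$ is interior, $f_s(t,0)=0$.

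Given $\varepsilon_i\to0+$, $h_i\to h$ and $t_i=t+O(\varepsilon_i)$, choose $j(i)\to\infty$ with $f_{j(i)}(t,0)=o(\varepsilon_i)$. Then

$$f_{j(i)}(t_i,\varepsilon_ih_i)=\varepsilon_i\langle\xi,h\rangle+o(\varepsilon_i).$$

The velocities $u_i=w_{j(i)}-\dot x(t_i)$ differ from $v_{j(i)}$ by $o(1)$, so they have the required properties. ∎

In case (i), $\rho$ is identically $+\infty$ at an endpoint whenever (W) is strict there for $w\neq\dot x$.

In both examples below, $n=1$, $[a,b]=[0,T]$, $x\equiv0$, $G=L$ and $q=\frac12(u^2-h^2)$. Thus (J)′ means $T<\pi$, and $\Psi(t;s,z)=z-(t-s)$.

*Example* 1. For a real number $k$, let

$$L=\tfrac12v^2(1-yv)^2+ky^2v^2-\tfrac12y^2,\qquad T_k=\tfrac\pi2+\arctan k .$$

Along $x$ the excess function is $w^2/2$. With $z=\varepsilon hu$, the quotient in (1.4) is

$$\frac{|u|(1-z)^2}{2\varepsilon}+k|h||z|-\frac{\varepsilon h^2}{2|u|}.$$

It stays bounded above along an approaching sequence only if $z\to1$, and we may always take $u=1/(\varepsilon h)$. Hence $\rho=k|h|$ when $hd>0$, and $\rho=+\infty$ when $hd<0$. This cost is regular and attained, with $\beta_\sigma=\arctan k$ and $\alpha_\sigma=-\pi/2$. By Theorems 1–3, *$x$ has quadratic growth exactly when $T<T_k$.*

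*If $T>T_k$, then $x$ is not a strong local minimum.* Choose $T'$ with $T_k<T'<\min(T,\pi)$. Consider the path that jumps from $0$ to $1$ at time $0$, follows $\sin(T'-t)/\sin T'$ until time $T'$, and then stays at $0$. Its cost is $\frac12(k+\cot T')<0$. This cost is a limit of costs of admissible lines that reach height $\eta$ at time $\eta$, jump to $1$, and then follow an inscribed polygon. The last assertion of Theorem 2 applies.

As $k$ varies, $T_k$ takes every value in $(0,\pi)$. Condition (W)′ fails for every $k$, and the Hamiltonian $\sup_v(pv-L)$ is unbounded near $(y,p)=(0,0)$.

For $k>0$ we have $E(t,y,0,w)>0$ for all $y$ and all $w\ne0$, yet minimality is lost before the conjugate point. For $k<0$ we have $E(t,y,0,1/y)=k<0$ for all $y\ne0$, yet $x$ is a strong local minimum when $T<T_k$. Since $\mu=k$ here, no finite value of $\mu$ can make (J)′ sufficient in general.

*Example* 2. Let $L=\frac12v^2e^{-v}-\frac12y^2$. Proposition 5(ii) applies, and (4.2) gives $\rho(t,h,1)=0$ and $\rho(t,h,-1)=+\infty$. Thus

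$$(\alpha_1,\beta_1)=(-\pi/2,0),\qquad(\alpha_{-1},\beta_{-1})=(0,\pi/2),$$

and $x$ has quadratic growth exactly when $T<\pi/2$.

Nevertheless, *for no $T>0$ is there a verification function that is twice differentiable in $y$ along $x$.* Suppose that $W$ were one. Letting $v\to+\infty$ in (1.6) gives $W_y\le0$ on the tube, and taking $y=0$ gives $W_y(t,0)=0$. Hence $W_{yy}(t,0)=0$, and $W(t,y)-W(t,0)=o(y^2)$ for each $t$. Taking $v=0$ in (1.6) and integrating over $[0,T]$ now gives $o(y^2)\le-Ty^2/2$, which is impossible. So the quadratic verification functions of [**6**] and [**15**] cannot yield Theorem 1.

*Remarks.* For $|u|\le\delta_1$, the argument of 3.2 uses only the first inequality in (1.7). With $\omega=\frac12\langle h,Qh\rangle$ it therefore also gives Jacobi's theorem on weak minima [**6**, Theorem 1].

The results do not decide minimality in the borderline case where $I_\rho\ge0$ but (J)$_\rho$ fails. When the hypotheses of Theorem 2 do not hold, we prove that (J)\* is necessary only in the sense of Theorem 1(c).
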